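\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\good}{\mathcal{E}}

\title{CertSplit: Instance-Optimal Node Splitting for Forest Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a random forest consists largely of finding the best split of each node. MABSplit (Tiwari et al., 2022) does this by adaptive sampling. Assuming suitable confidence intervals, it pays an inverse squared gap for every feature-threshold pair. We present CertSplit, which needs no such assumption. Its running time has one gap-dependent term per feature, is never worse in order than the MABSplit bound, and can be polynomially smaller. Our main result is instance optimality. For any splitting criterion, and any distribution whose features are independent given the class, CertSplit reads at most a constant times as many entries as any correct algorithm, plus logarithmically many per feature. This holds even against algorithms that know the distribution. For Gini impurity and entropy, a fast version achieves this in running time, up to the cost of scanning histograms, whenever the best gain is bounded below or the cost of routing points to the children is counted. For arbitrarily dependent features, we show that no instance-optimal algorithm exists.
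\end{abstract}

\section{Introduction}

A random forest \cite{breiman} is a collection of decision trees, each grown by repeatedly choosing a feature and a threshold that reduce label impurity as much as possible. At a node with $n$ points, $m$ features and $T$ thresholds per feature, exhaustive search reads all $nm$ feature values. Often a small sample already determines the answer.

Tiwari et al.\ \cite{mabsplit} exploit this by treating each split as a bandit arm. Let $a^*$ be the best split, and let $\Delta_b$ be the excess impurity of split $b$. Their Theorem 1 assumes valid confidence intervals of width $O(\sqrt{\log(1/\delta)/n'})$ after $n'$ samples. It concludes that MABSplit finds $a^*$ with probability $1-1/n$ at an expected cost of order
\begin{equation}\label{eq:old}
\sum_{b\ne a^*}\min\Big\{n,\ \frac{\log(nmT)}{\Delta_b^2}\Big\}.
\end{equation}
(We have dropped the batch size and the term for $a^*$, which only favors their bound.) The intervals they construct come from the delta method and are valid only asymptotically.

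Bound \eqref{eq:old} leaves much of the structure of the problem unused. One feature value is informative about all $T$ thresholds. Nearby thresholds have almost the same sampling error. A rare class may deserve a higher sampling rate than a common one. We therefore ask for an algorithm that competes with \emph{every} correct way of reading the data.

We propose CertSplit. It maintains the integer class counts that are consistent with its sample, and it stops when one split wins for all of them. Theorem~\ref{thm:upper} improves \eqref{eq:old} without assuming anything about confidence intervals. Theorem~\ref{thm:opt} proves instance optimality, with a constant that is independent of the distribution and of $n$. The idea is to replay an arbitrary rival on CertSplit's own sample. A reliable rival cannot stop before that sample contains a certificate for the best split, and CertSplit finds a certificate of comparable size without knowing where to look.

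\subsection{Related work}

\textbf{Sampling for splits:} Hoeffding trees \cite{vfdt} choose splits from a stream. Finite-sample bounds for nonlinear impurities appear in \cite{rutkowski,derosa}. Recent work gives anytime-valid tests of a split against the unsplit leaf \cite{amoukou} and space bounds for approximate splits \cite{tavu}. Empirical entropy and mutual information are estimated by subsampling in \cite{wangding,chenwang}. Apart from MABSplit, the closest work is that of Aziz, Anderton and Aslam \cite{aziz}. They count the same kind of reads and refine a leader and a challenger. Their intervals are deterministic, they read the winning feature in full, and they demonstrate near-optimality experimentally.

\textbf{Best-arm identification:} The gap-entropy conjecture for independent unit-variance Gaussian arms was recently proved \cite{aronow,yao}. At error $1/n$, that model still requires order $\sum_b\Delta_b^{-2}\log n$ samples, so our savings must come from the structure of splits. Likelihood-based stopping rules are optimal for general arms as the error tends to zero \cite{gk}, and their finite-sample bounds have instance-dependent lower-order terms \cite{degenne}. We borrow optimism, likelihood-based stopping and change of measure from this literature, together with the stack-of-rewards coupling \cite{ls}. The variance term of Theorem~\ref{thm:upper} has the form familiar from empirical Bernstein races \cite{mnih}.

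\textbf{Instance optimality:} Our benchmark is in the spirit of order-oblivious instance optimality \cite{abc}, which Narayanan et al.\ \cite{nrtt} developed for sampling estimators of means, quantiles and histograms. We know of no earlier constant-factor guarantee of this kind for the exact best split of a finite dataset.

\section{Preliminaries}

A dataset has $n$ rows, with labels $y_i\in\{1,\dots,K\}$ and binned features $x_{if}\in\{0,\dots,T\}$ for $1\le f\le m$. For $1\le t\le T$, the split $(f,t)$ sends row $i$ left if $x_{if}<t$. We assume $mT\ge2$. As in \cite{mabsplit}, $K$ is fixed, and constants may depend on it.

The \emph{table} $u=(u_{ks})$ of a split counts the rows of class $k$ on side $s$. A \emph{criterion} is any real function $\Phi$ of the table. Write $u_s$ for the vector of counts on side $s$ and $|u_s|$ for its sum. Gini impurity and entropy are
\[
\Phi(u)=\sum_{k,s}u_{ks}\,\ell\big(k,u_s/|u_s|\big),\qquad
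\ell(k,\pi)=\|e_k-\pi\|_2^2\quad\text{or}\quad \ell(k,\pi)=-\log_2\pi_k .
\]
Both are concave and $1$-homogeneous on nonnegative real vectors.

Let $\mu_b$ be the value of $\Phi/n$ at split $b$. Split $a$ \emph{precedes} $b$ if it has the smaller value, with ties broken in a fixed order. The target $a^*=(f^*,t^*)$ precedes all other splits, and $\Delta_b=\mu_b-\mu_{a^*}$. For Gini impurity and entropy, the \emph{best gain} $G$ is the impurity of the node minus $\mu_{a^*}$.

A \emph{probe} reads one label or one feature value, and no preprocessing is allowed. An algorithm is \emph{correct} if it returns $a^*$ with probability at least $1-1/n$ on every dataset. Arithmetic, elementary functions and random draws take unit time. We set
\[
L=\big\lceil\log\big(2Km(T+1)^2n(n+1)\big)\big\rceil,\qquad \Lambda=2^{12}K^3L,\qquad C_0=2^{14}K^4 .
\]
We assume $L\le n$, since otherwise exhaustive search meets all our bounds.

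\section{CertSplit}

Each row receives an independent priority, uniform on $[0,1]$. A \emph{rate} is a number $p=2^{-j}$ with $0\le j\le\lceil\log_2n\rceil$, and $S(p)$ is the set of rows of priority at most $p$. Throughout, ``the least rate'' with some property means $1$ if no rate has it.

CertSplit runs in phases. In phase $p$ it reads the labels of $S(p)$. Each feature has a \emph{size} $N\ge L$. Let $p_k$ be the smaller of $p$ and the least rate at which more than $N$ rows of class $k$ are sampled. To \emph{read a feature at $(p,N)$} is to probe it on the class-$k$ rows of $S(p_k)$, for every $k$. Rare classes are thus read at higher rates.

\subsection{Confidence sets and tests}

A \emph{cell} consists of a feature, a class and an interval of bins. Write $z^*$ for the number of rows in a cell, and $X=X(p)$ for the number of them in $S(p)$. We use the divergence $d(x,y)=x\log(x/y)-x+y$, with the convention $0\cdot\infty=0$. The inequality $\log t\le t-1$ gives
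\begin{equation}\label{eq:d}
(\sqrt x-\sqrt y)^2\le d(x,y)\le (x-y)^2/y .
\end{equation}
An integer $z$ is \emph{$\lambda$-plausible} for the cell at rate $p<1$ if $z\ge X$ and $d(X,pz)\le\lambda$. The algorithm uses a closed-form substitute: $z$ is \emph{admissible} if
\[
z\ge X,\qquad |\sqrt{pz}-\sqrt X|\le\sqrt\Lambda,\qquad pz\ge Xe^{-1-\Lambda/X}.
\]
The last condition is omitted when $X=0$. At rate $1$, only $z=X$ is plausible or admissible.

\textbf{Scenarios.} Splits $a$ and $b$ define $4K$ cells if they use different features. If they share a feature, their thresholds cut it into three intervals and define $3K$ cells. A \emph{scenario} assigns nonnegative integers to these cells so that the resulting tables, $u$ for $a$ and $v$ for $b$, have equal class totals that sum to $n$. It is admissible, or $\lambda$-plausible, if all its cells are. Here the feature of $a$ is taken at rate $p$. If $b$ uses another feature, that feature is taken at its rates $p_k$.

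\textbf{Tests.} There are two versions of $\mathrm{Test}(a,b)$. The \emph{exhaustive test} applies to any criterion. It accepts if $a$ precedes $b$ in every admissible scenario.

The \emph{tangent test} applies to Gini impurity and entropy. For a real table $\hat u\ge0$ and $r>0$, define the smoothed losses
\[
\alpha(\hat u,r)_{ks}=\ell\big(k,w_s/|w_s|\big),\qquad w_{ks}=\hat u_{ks}+r^2 .
\]
Let $\hat u$ be the sample table of $a$ divided by $p$, and put $\alpha=\alpha(\hat u,\sqrt{2\Lambda/p})$. The test accepts if $\Phi(v)>\langle\alpha,u\rangle$ at every vertex of the convex hull of the admissible scenarios.

\textbf{Indices.} To choose a candidate, we compare all splits under common class totals $\hat\nu$. If $p=1$, these are the true totals $\nu$. Otherwise, let $S_k$ be the class counts in $S(p)$, and let $k_0$ maximize $S_k$. Set $\hat\nu_k=\lfloor(\sqrt{S_k}+\sqrt L)^2/p\rfloor$ for $k\ne k_0$, and choose $\hat\nu_{k_0}$ so that the totals sum to $n$. The \emph{index} of a split is the least value of $\Phi$ over its admissible tables with totals $\hat\nu$, or $\infty$ if there are none. The \emph{leader} is the split of least index, with ties broken in the fixed order.

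\begin{algorithm}[ht]
\caption{CertSplit}
\begin{enumerate}\itemsep0pt
\item Set $N_f=L$ for all $f$. Let $p$ be the least rate with $np\ge C_0mL$.
\item Read the labels of $S(p)$, and read each feature $f$ at $(p,N_f)$.
\item While the leader's feature $f$ has $N_f<np$, double $N_f$ and reread $f$.
\item If $p=1$, return the leader.
\item Read the leader's feature $f$ on all of $S(p)$. Set $a=(f,1)$. For $t=2,\dots,T$, replace $a$ by $(f,t)$ if $\mathrm{Test}((f,t),a)$ accepts. If $\mathrm{Test}(a,b)$ rejects for some other split $b$ of $f$, abandon the phase.
\item For each $g\ne f$: while $\mathrm{Test}(a,b)$ rejects for some split $b$ of $g$, double $N_g$ and reread $g$.
\item Return $a$.
\end{enumerate}
A phase with $p<1$ is also abandoned if a doubling would make $\sum_fN_f>8np$. To abandon a phase, keep the current sizes, double $p$, and go to step 2.
\end{algorithm}

\subsection{Algorithmic and implementation details}\label{sec:impl}

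Rows can be generated in order of priority in constant time each, using sequential order statistics and a lazy shuffle.

The admissible values of a cell form an integer interval. Admissible scenarios are therefore integer flows of value $n$ under integer arc bounds. For different features, the two class-$k$ cells of $a$ are arcs from a source to a node $k$, and those of $b$ are arcs from $k$ to a sink. For a shared feature, the cells are $3K$ parallel arcs. Flow polytopes are integral, so the convex hull is the flow polytope itself, and its vertices can be listed in constant time. For concave $\Phi$, an index is attained at one of the $2^K$ corners of a box.

With the tangent test, processing a feature thus takes $O(T+L)$ time beyond its probes, including a heap update for the leader. The exhaustive version evaluates $\Phi$ up to $n^{O(K)}$ times per test or index.

\section{Analysis of the Algorithm}

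Let $\ell_b(i)=\ell(y_i,\pi)$, where $\pi$ is the class distribution on the side of $b$ that contains row $i$. For $b\ne a^*$, define
\[
V_b=\begin{cases}
\frac1n\sum_i\big(\ell_b(i)-\ell_{a^*}(i)\big)^2&\text{if $b$ uses $f^*$,}\\[3pt]
\min_{\gamma\in\mathbb R^K}\frac1n\sum_i\big[(\ell_b(i)-\gamma_{y_i})^2+(\ell_{a^*}(i)-\gamma_{y_i})^2\big]&\text{otherwise,}
\end{cases}
\qquad
\tau_b=\frac{V_b}{\Delta_b^2}+\frac{\log(2+1/\Delta_b)}{\Delta_b}.
\]
Set $\tau_b=\infty$ if $\Delta_b=0$. Let $\tau_f$ be the largest $\tau_b$ among the splits $b\ne a^*$ of feature $f$, or $0$ if there are none.

\begin{theorem}\label{thm:upper}
Both versions of CertSplit are correct. For Gini impurity or entropy, on every dataset, the tangent version has expected running time
\[
O\Big(\sum_{f=1}^m\min\{n,\ \tau_f\log(nmT)\}+mT\log n\Big).
\]
\end{theorem}

The function $x\log^2x$ is bounded on $[0,1]$, so $V_b=O(1)$. Also $\Delta_b=O(1)$. Hence $\tau_b=O(\Delta_b^{-2})$, and every term of \eqref{eq:old} is $\Omega(\log n)$. Theorem~\ref{thm:upper} is therefore never worse in order than \eqref{eq:old}. Appendix~\ref{app:reg} extends it to regression.

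Our main theorem compares CertSplit with all other algorithms.

\begin{theorem}[Instance optimality]\label{thm:opt}
Suppose $mT\le n^c$. Let the rows be drawn independently from any distribution $P$ under which the features are independent given the label. Let $A$ be any correct algorithm, possibly designed for $P$, and let $Q$ be its number of probes. The following bounds hold with constants that depend only on $K$ and $c$.
\begin{enumerate}
\item[(a)] For every criterion, the exhaustive version of CertSplit makes $O(\E Q+m\log n)$ probes in expectation.
\item[(b)] For Gini impurity and entropy, the tangent version has expected running time
\[
O\Big(\E Q+\E\min\Big\{n,\ \frac QG+\frac{\log n}{G^2}\Big\}+mT\log n\Big).
\]
\end{enumerate}
Expectations are over the data and the algorithms' coins. The minimum is $n$ when $G=0$.
\end{theorem}

The theorem places no condition on gaps, class proportions or bin probabilities. If $G$ is bounded below, (b) becomes $O(\E Q+mT\log n)$. In all cases it is $O(\E Q+n+mT\log n)$, and a learner that routes the rows to the two children spends order $n$ on that step anyway.

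Some restriction on the dependence between features is unavoidable.

\begin{proposition}\label{prop:dep}
Take Gini impurity, $K=2$, $T=1$ and $m=\lceil n^{1/3}\rceil+\lceil4\log_2n\rceil$. For every correct algorithm there are a row distribution and a correct rival, making $Q$ probes, such that the first algorithm makes $\Omega(n^{1/3}/\log^2n)\cdot(\E Q+m\log n)$ probes in expectation.
\end{proposition}

The theorems are proved in Appendix~\ref{app:proofs}, and the proposition in Appendix~\ref{app:lim}.

\section{Comparisons with MABSplit}

Two examples with Gini impurity show the size of the improvement. In both, $n$ is large enough that no term is capped at $n$.

\textbf{A smooth optimum.} Let $b$ use $f^*$, with a fraction $\omega$ of the rows lying between its threshold and $t^*$. These rows contribute $O(\omega)$ to $V_b$. On an outer interval of mass $q$, the two predicted class distributions differ by $O(\omega/(q+\omega))$. Hence $V_b=O(\omega)$. Now suppose that each bin holds $O(n/T)$ rows, that the gap at $j$ bins from $t^*$ has order $(j/T)^2$, and that other features have constant gaps. Then \eqref{eq:old} has order $(T^4+mT)L$, whereas Theorem~\ref{thm:upper} gives $(T^3+mT)L$.

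\textbf{Weak features.} If $b$ does not use $f^*$, the choice $\gamma_k=\ell(k,\nu/n)$ gives $V_b=O(G)$. A feature whose gains are all at most $G/2$ contributes order $TL/G^2$ to \eqref{eq:old}. It contributes $O(L\log(2/G)/G+T\log n)$ to Theorem~\ref{thm:upper}.

\section{Discussion and Conclusions}

For conditionally independent features, Theorem~\ref{thm:opt} determines the probe complexity of exact node splitting up to a constant factor and $O(\log n)$ probes per feature. The upper bound of Theorem~\ref{thm:upper} holds for all datasets. We leave open whether a fast test can remove the term involving $G$ from Theorem~\ref{thm:opt}(b), and which forms of dependence between features still permit instance optimality.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Plausible counts}

Let $\good$ be the event that the true count of every cell is $L$-plausible at every rate. The count $X(p)$ is binomial with parameters $z^*$ and $p$, so Chernoff's bound gives $\Pr[d(X(p),pz^*)>L]\le2e^{-L}$. There are at most $Km(T+1)^2$ cells and $n+1$ rates. Hence $\Pr(\good)\ge1-1/n$ on every dataset. Class totals are cells, so $\good$ covers them too.

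Since $d(X,y)\ge X\log(X/y)-X$, inequality \eqref{eq:d} shows that $\Lambda$-plausible values are admissible. Conversely, let $z$ be admissible and $y=pz$. If $y\ge X/e^2$, then \eqref{eq:d} gives $d(X,y)\le(1+e)^2\Lambda$. Otherwise $y\le X\le X\log(X/y)-X\le\Lambda$, so $d(X,y)\le2\Lambda$. Thus
\begin{equation}\label{eq:sandwich}
\Lambda\text{-plausible}\ \Longrightarrow\ \text{admissible}\ \Longrightarrow\ 14\Lambda\text{-plausible}.
\end{equation}
We will also use the identity
\begin{equation}\label{eq:shift}
d(X,pz')-d(X,pz)=X\log(z/z')+p(z'-z).
\end{equation}

\begin{lemma}\label{lem:counts}
Suppose $\good$ holds and $\lambda\ge L$.
\begin{enumerate}\itemsep0pt
\item[(a)] If $p<1$, $z\ge\max\{X(p),z^*/2\}$ and $p(\sqrt z-\sqrt{z^*})^2\le\lambda$, then the integer $z$ is $15\lambda$-plausible at rate $p$.
\item[(b)] If $z$ is $\lambda$-plausible at rate $p$, then $p(\sqrt z-\sqrt{z^*})^2\le4\lambda$, and $z$ is $60\lambda$-plausible at every rate $p'\le p$.
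\item[(c)] Reading a feature at $(p,N)$ takes at most $15N$ probes per class. If $N\ge4L$ and $p_k<p$, then $N<n$ and $np_k\ge N/4$.
\item[(d)] If $np\ge C_0L$, then $np/2\le|S(p)|\le2np$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $y=pz$ and $y^*=pz^*$. The case $y=0$ is trivial. By \eqref{eq:shift},
\[
d(X,y)\le L+(X-y)(y^*-y)/y .
\]
Since $|\sqrt X-\sqrt y|\le2\sqrt\lambda$, we have $|X-y|\le4\sqrt{\lambda y}+4\lambda$. Since $y^*\le2y$, we have $|y^*-y|/y\le\min\{1,(1+\sqrt2)\sqrt{\lambda/y}\}$. The product is at most $14\lambda$.

(b) We may assume $p<1$. The first claim follows from \eqref{eq:d}. For the second, note that $z\ge X(p)\ge X(p')$. If $z\ge z^*/2$, apply (a) with $4\lambda$. Otherwise the first claim gives $pz^*\le47\lambda$. Then \eqref{eq:shift} at rate $p$ gives $X(p)\log(z^*/z)\le48\lambda$, and \eqref{eq:shift} at rate $p'$ gives $d(X(p'),p'z)\le49\lambda$.

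(c) Either $p_k$ is the smallest rate, so that $p_k\nu_k\le1$, or $S(p_k/2)$ has at most $N$ rows of class $k$. In the latter case $p_k\nu_k/2\le(\sqrt N+\sqrt L)^2\le4N$. In both cases, at most $(\sqrt{8N}+\sqrt L)^2\le15N$ rows are read. If $p_k<p$, more than $N$ rows are read, so $N<n$ and $\sqrt{np_k}\ge\sqrt N-\sqrt L\ge\sqrt N/2$.

(d) The triangle inequality in $\mathbb R^K$ gives $\big|\sqrt{|S(p)|}-\sqrt{np}\big|\le\sqrt{KL}$.
\end{proof}

\subsection{Gini impurity and entropy}

\begin{lemma}\label{lem:tangent}
Let $\alpha=\alpha(\hat u,r)$. Then $\Phi(u)\le\langle\alpha,u\rangle$ for all $u\ge0$. If $|\sqrt{u_j}-\sqrt{\hat u_j}|\le r$ for every entry $j$, then $\langle\alpha,u\rangle\le\Phi(u)+144Kr^2$.
\end{lemma}

\begin{proof}
Put $\pi=u_s/|u_s|$ and $\pi'=w_s/|w_s|$. Side $s$ contributes $|u_s|\|\pi-\pi'\|_2^2$ to $\langle\alpha,u\rangle-\Phi(u)$ for Gini impurity, and $|u_s|\mathrm{KL}(\pi\|\pi')/\log2$ for entropy. Both are nonnegative. Using Pinsker's inequality for the first, both are at most
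\[
2|u_s|\,\mathrm{KL}(\pi\|\pi')=2\sum_kd(u_{ks},w_{ks})-2d(|u_s|,|w_s|).
\]
Finally, $|\sqrt{u_j}-\sqrt{w_j}|\le2r$ and $\sqrt{u_j}\le2\sqrt{w_j}$, so \eqref{eq:d} gives $d(u_j,w_j)\le36r^2$.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $0<h\le1$. If a scenario $z$ for $(a^*,b)$ has $|\sqrt{z_j}-\sqrt{z^*_j}|\le h\sqrt n$ in every cell, then
\[
\big(\Phi(v)-\Phi(u)\big)/n\ \ge\ \Delta_b-O\big(h\sqrt{V_b}+h^2\log(2/h)\big).
\]
\end{lemma}

\begin{proof}
Divide all counts by $n$, and let $u^*,v^*$ be the true tables. Put $\alpha=\alpha(u^*,\sqrt2h)$ and $\beta=\alpha(v^*,\sqrt2h)$. Their entries lie in $[0,M]$ with $M=O(\log(2/h))$. A table entry is a sum of at most two cells, so Lemma~\ref{lem:tangent} applies and gives
\[
\Phi(v)-\Phi(u)\ge\Delta_b+\langle\beta,v-v^*\rangle-\langle\alpha,u-u^*\rangle-O(h^2).
\]
Write the linear part as $\sum_j\psi_j(z_j-z_j^*)$. For a shared feature, $\psi$ is $\beta-\alpha$ on each cell. For different features, equality of the class totals lets us take $\psi=\beta-\gamma_k$ on the class-$k$ cells of $b$, and $\psi=\gamma_k-\alpha$ on those of $a^*$. Choose $\gamma$ to attain $V_b$, and clip it to $[0,M]$. Clipping does not increase any $|\psi_j|$.

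Let $\alpha^\circ$ be the unsmoothed losses of $u^*$. We claim that $\sqrt{u_j^*}\,|\alpha_j-\alpha^\circ_j|=O(h)$ whenever $u_j^*>0$. For Gini impurity, $\ell$ is Lipschitz in $\pi$, and the proof of Lemma~\ref{lem:tangent} gives $|u_s^*|\|\pi-\pi'\|_2^2=O(h^2)$. For entropy,
\[
\alpha_j-\alpha_j^\circ=\log_2(1+2Kh^2/|u_s^*|)-\log_2(1+2h^2/u_j^*),
\]
and we use $\log(1+x)\le\sqrt x$. The same claim holds for $\beta$.

By Cauchy--Schwarz, $\sum_j\sqrt{z_j^*}\,|\psi_j|=O(\sqrt{V_b}+h)$. The lemma follows from $|z_j-z_j^*|\le2h\sqrt{z_j^*}+h^2$ and $|\psi_j|\le M$.
\end{proof}

We also need two continuity bounds. For real tables of total at most $n$,
\begin{equation}\label{eq:lip}
|\Phi(u)-\Phi(u')|=O\Big(\sqrt n\max_j\big|\sqrt{u_j}-\sqrt{u'_j}\big|\Big),\qquad
|\Phi(u)-\Phi(u')|=O\big((1+\|u-u'\|_\infty)\log n\big).
\end{equation}
The first holds because the derivative of $\Phi$ in $\sqrt{u_{ks}}$ is $2\sqrt{u_{ks}}\,\ell(k,u_s/|u_s|)=O(\sqrt n)$. The second holds because the Gini criterion is Lipschitz, and $x\log x$ varies by $O(\log n)$ on unit intervals in $[0,n]$.

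\subsection{The cost of finding a certificate}

Say that $(p,N)$ \emph{settles} a split $b\ne a^*$ if $a^*$ precedes $b$ in every admissible scenario for $(a^*,b)$. For the tangent version with $p<1$, we also require
\begin{equation}\label{eq:margin}
\Phi(v)-\Phi(u)>288K\Lambda/p
\end{equation}
in every such scenario. The size $N$ plays no role if $b$ uses $f^*$.

A \emph{certificate} is a rate $p_*$ together with numbers $(N_g^*)_{g\ne f^*}$ such that, for every $p\ge p_*$, the other splits of $f^*$ are settled, and the splits of each $g\ne f^*$ are settled at all sizes $N\ge N_g^*$.

\begin{lemma}\label{lem:cost}
On $\good$, CertSplit returns $a^*$. For every certificate, it makes $O(W)$ probes, where
\[
W=np_*+\sum_{g\ne f^*}N_g^*+mL .
\]
The tangent version takes time $O(W+mT\log n)$.
\end{lemma}

\begin{proof}
\emph{The tests.} The true scenario is admissible, so the exhaustive test accepts only if $a$ truly precedes $b$. The same holds for the tangent test: the concave function $\Phi(v)-\langle\alpha,u\rangle$ is minimized at a vertex, and $\langle\alpha,u\rangle\ge\Phi(u)$. Hence step 7 can only return $a^*$. Conversely, $\mathrm{Test}(a^*,b)$ accepts whenever $b$ is settled. For the tangent test this follows from \eqref{eq:margin} and Lemma~\ref{lem:tangent} with $r^2=2\Lambda/p$.

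When $p=1$, every index is at most the true value of $\Phi$, with equality if $N_f\ge n$. Hence step 4 also returns $a^*$.

\emph{A table for $a^*$.} We construct a table $\tilde u$ for $a^*$ that has totals $\hat\nu$ and whose cells are admissible at all rates $p'\le p$. If $p=1$, take the true table. Otherwise, start from the true table and add $\hat\nu_k-\nu_k$ to the larger cell of each class $k$. Put $\rho=\sqrt{L/p}$, so that $\rho\le\sqrt n/(128K^2)$.

For $k\ne k_0$, we have
\[
0\le\hat\nu_k-\nu_k\le4\rho\sqrt{\nu_k}+4\rho^2\le8\rho\sqrt n .
\]
The modified cell has $z^*\ge\nu_k/2$, so its square root grows by at most $3\rho$.

For $k_0$, we have $\sqrt{\nu_{k_0}}\ge\sqrt{n/K}-2\rho$. The modified cell therefore has $z^*\ge n/(4K)\ge40L$. It loses at most $8K\rho\sqrt n\le z^*/4$, so its square root falls by at most $16K^{3/2}\rho$. Its new value is at least $3z^*/4\ge(\sqrt{z^*/2}+\sqrt L)^2\ge X(p')$.

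Lemma~\ref{lem:counts}(a) with $\lambda=256K^3L$, together with \eqref{eq:sandwich}, now shows that $\tilde u$ is admissible.

\emph{Wrong leaders.} Suppose that $p\ge p_*$ and the leader $b$ uses a feature $g\ne f^*$. The index of $a^*$ is at most $\Phi(\tilde u)$. So $\tilde u$ and the table attaining the index of $b$ form an admissible scenario in which $b$ precedes $a^*$. Thus $b$ is not settled, and $N_g<N_g^*$.

\emph{The last phase.} Let $\bar p$ be the first phase with $\bar p\ge p_*$ and $n\bar p\ge\sum_gN_g^*$, or $1$ if there is none. Then $n\bar p=O(W)$. Suppose this phase is reached and $\bar p<1$. Step 3 cannot end at a feature $g\ne f^*$, since $N_g<N_g^*\le n\bar p$. Step 5 then selects and keeps $a^*$. Steps 3 and 6 double $N_g$, for $g\ne f^*$, only while $N_g<N_g^*$.

The sizes therefore grow by at most $2n\bar p+2\sum_gN_g^*\le4n\bar p$ in total. Their sum starts at no more than $4n\bar p$, so the phase is not abandoned. If $\bar p=1$, the phase cannot be abandoned, and the sizes grow by at most $2n+2\sum_gN_g^*$.

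By Lemma~\ref{lem:counts}(c,d) and geometric summation, the last phase makes $O(W)$ probes and each earlier phase $p$ makes $O(np)$. The total is $O(W)$. There are $O(\log n)$ phases, and each size is doubled $O(\log n)$ times in all. The time bound follows from Section~\ref{sec:impl} and $N_f\ge L$.
\end{proof}

Every run, on $\good$ or not, reads each feature $O(\log n)$ times. An exceptional event of probability $O(1/n)$ therefore adds $O(m\log n)$ to the expected number of probes. For the tangent version it adds $O(mT\log n)$ to the expected time. We ignore such events below.

\subsection{Proof of Theorem~\ref{thm:upper}}

Correctness follows from Lemma~\ref{lem:cost}. For the cost, assume $\good$ and let $C$ be a large constant. Put $N_g^*=\min\{n,CL\tau_g\}$, and let $p_*$ be the least rate with $np_*\ge CL\max_f\tau_f$. We check that this is a certificate.

Fix $b\ne a^*$ and a pair $(p,N)$ as in the definition. If $\Delta_b=0$, all cells have rate $1$, and only the true scenario is admissible. Suppose $\Delta_b>0$. Since $\tau_b=\Omega(1)$, Lemma~\ref{lem:counts}(c) shows that each cell has rate $1$ or rate at least $CL\tau_b/(4n)$. By \eqref{eq:sandwich} and Lemma~\ref{lem:counts}(b), every admissible scenario satisfies the hypothesis of Lemma~\ref{lem:stable} with $h^2=O(1/(C\tau_b))$.

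For large $C$, the definition of $\tau_b$ then gives $\Phi(v)-\Phi(u)\ge n\Delta_b/2$. If $p<1$, we also have $\Lambda/p=O(n\Delta_b/C)$, so \eqref{eq:margin} holds. Lemma~\ref{lem:cost} applies with $W=O(\sum_f\min\{n,L\tau_f\})$. \qed

\subsection{Replaying a rival}

We now work under the hypotheses of Theorem~\ref{thm:opt}, so $L=O(\log n)$. Let $A^R$ run $A$ independently $R$ times and return a split only if all runs agree. On every dataset, it returns a wrong split with probability at most $n^{-R}$. It returns $a^*$ with probability at least $1-R/n$.

Sort the rows by priority. This gives a stream of labels and, for each feature $f$ and class $k$, a stream of the values of $f$ on the class-$k$ rows. The \emph{replay} runs $A^R$ on these streams. When it first touches a row, that row is assigned the next unused label. When it first probes feature $f$ in a row assigned label $k$, it receives the next unused value of stream $(f,k)$. Repeated probes receive the same answer.

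Let $H$ list the number of rows for every feature, class and bin. It determines $a^*$ and $G$. Call a law on datasets \emph{shuffled} if the probability of a dataset depends only on $H$. Conditional independence makes $P^n$ shuffled.

Under a shuffled law, given $H$, the labels and the values of each feature within each class are arranged uniformly and independently. In both a real run and the replay, each new label or value is then a uniform draw from those remaining. So the joint law of $H$, the output and the probe counts is the same in the two.

Fix splits $a\ne b$, with features $f$ and $g$. Say that rates $p$ and $p_1,\dots,p_K\le p$ \emph{cover} the replay if it uses only labels from $S(p)$ and, when $g\ne f$, only class-$k$ values of $g$ from $S(p_k)$. All other values that it uses then come from $S(p)$, because no class-$k$ stream advances further than the number of class-$k$ labels used.

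\begin{lemma}\label{lem:replay}
Let $\lambda=841\Lambda$. There is a constant $R=R(K,c)$ such that the following holds with probability at least $1-1/n$. If the replay returns $a$, then for every $b\ne a$ and all covering rates, $a$ precedes $b$ in every $\lambda$-plausible scenario.
\end{lemma}

\begin{proof}
Fix $a$, $b$, the rates, and a scenario $z$ in which $b$ precedes $a$. Let $\mathcal B$ be the event that these rates cover the replay, the replay returns $a$, and $z$ is $\lambda$-plausible.

Define a law $P_z$ on datasets as follows. Assign labels and the intervals of $f$ and $g$ to the rows uniformly at random, subject to the counts $z$. Draw the values of $f$ and $g$ from $P$ conditioned on the label and interval, choosing any fixed value in the interval if that condition has probability zero. Draw the remaining features from $P$ conditioned on the label. This law is shuffled, and $a$ is wrong on every dataset in its support. Hence $P_z(\mathcal B)\le n^{-R}$.

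Condition on the sorted priorities and the coins of $A^R$. They have the same law under $P^n$ and $P_z$, and are independent of the sorted data. The event $\mathcal B$ is then determined by an observation with three parts:
\begin{enumerate}\itemsep0pt
\item[(i)] the sequence of pairs (label, interval of $f$) on $S(p)$;
\item[(ii)] if $g\ne f$, for each $k$, the sequence of intervals of $g$ on the class-$k$ rows of $S(p_k)$;
\item[(iii)] the values within these intervals, and the other features on $S(p)$.
\end{enumerate}
Part (i) determines the lengths of the sequences in (ii). Given (i) and (ii), part (iii) has the same law under $P^n$ and $P_z$.

Consider one sequence from (i) or (ii), conditional on the preceding ones. Let it have rate $q$, length $s$ and cell counts $X_j$, and let $D=s!/\prod_jX_j!$. Under $P^n$ its entries are i.i.d., so its probability is at most $1/D$. Under $P_z$ it is drawn without replacement from a population of size $Z=\sum_jz_j$. Its probability is therefore
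\[
\frac1D\,\frac{\prod_j\binom{z_j}{X_j}}{\binom Zs}\ \ge\ \frac1D\prod_j\binom{z_j}{X_j}q^{X_j}(1-q)^{z_j-X_j},
\]
because $\binom Zsq^s(1-q)^{Z-s}\le1$.

Suppose $z$ is $\lambda$-plausible. If $q=1$ or $z_j=0$, the $j$th factor equals $1$. Otherwise $q\le1/2$, and the standard entropy bound for binomial coefficients \cite{ct} shows that the factor is at least
\[
\frac1{z_j+1}\exp\big(-d(X_j,qz_j)-d(z_j-X_j,(1-q)z_j)\big).
\]
By \eqref{eq:d} and $X_j\le z_j$, the second divergence is at most
\[
2(X_j-qz_j)^2/z_j\le8\big(\sqrt{X_j}-\sqrt{qz_j}\big)^2\le8\lambda .
\]
So each factor is at least $e^{-9\lambda}/(n+1)$. There are at most $4K$ cells in all. Summing over the observations in $\mathcal B$ gives
\[
P^n(\mathcal B)\le\big((n+1)e^{9\lambda}\big)^{4K}n^{-R}.
\]
There are at most $(mT)^2(n+1)^{5K+1}$ choices of $a$, $b$, the rates and $z$. Since $\lambda=O(\log n)$, a union bound proves the lemma for a large constant $R$.
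\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}

Assume that $\good$ and the conclusion of Lemma~\ref{lem:replay} hold, and that the replay returns $a^*$. This has probability $1-O(1/n)$. Let the replay make $Q'$ probes, of which $N_g^*$ are in feature $g$. Then $\E Q'\le R\,\E Q$.

Let $p_A$ be the least rate with $np_A\ge2Q'+C_0L$. By Lemma~\ref{lem:counts}(d), the replay uses only labels from $S(p_A)$. For $p\ge p_A$ and $N\ge N_g^*$, the rates of $(p,N)$ cover the replay. Indeed, for each $k$, either $p_k=p$ or $S(p_k)$ contains more than $N_g^*$ rows of class $k$.

\textbf{Part (a).} By \eqref{eq:sandwich} and Lemma~\ref{lem:replay}, $p_A$ and $(N_g^*)$ form a certificate. Lemma~\ref{lem:cost} bounds the number of probes by $O(Q'+mL)$. Taking expectations proves (a).

\textbf{Part (b).} We must also obtain the margin \eqref{eq:margin}. The plan is to turn any scenario that violates it into one that contradicts Lemma~\ref{lem:replay}.

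For a large constant $C$, let $p_*$ be the least rate with
\[
np_*\ge C\,(np_A/G+L/G^2),
\]
and let $p_*=1$ if $G=0$. Since $G=O(1)$, we have $p_*\ge p_A$. We claim that $p_*$ and $(N_g^*)$ form a certificate. At $p=1$ no margin is required, and the argument of (a) applies. So let $p_*\le p<1$, and let $N\ge N_g^*$ if $b$ uses a feature $g\ne f^*$. Suppose that an admissible scenario $z$ for $(a^*,b)$ has
\begin{equation}\label{eq:bad}
\Phi(v)\le\Phi(u)+288K\Lambda/p .
\end{equation}

Let $u^0$ be a table with the class totals of $u$ and all rows on one side. By Lemma~\ref{lem:counts}(b) and the first bound in \eqref{eq:lip},
\begin{equation}\label{eq:gain}
\Phi(u^0)-\Phi(u)\ge nG-O\big(\sqrt{nL/p}\big)\ge nG/2 .
\end{equation}
By \eqref{eq:sandwich} and Lemma~\ref{lem:counts}(b), $z$ is $840\Lambda$-plausible at the rates of $(p_A,N)$.

We now weaken $a^*$ while leaving $v$ fixed. If the splits share a feature, choose the side of $a^*$ that does not contain the middle interval. Otherwise choose its left side. Put $\eta=L/(np_A)\le1/4$. From each cell $j$ on the chosen side, move
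\[
\min\{\lfloor\eta z_j\rfloor,\ z_j-X_j(p_A)\}
\]
units to the adjacent cell of $f^*$ with the same class. This gives a scenario $z'$ with tables $u'$ and $v$.

Every cell of $z'$ is still at least its observed count. By \eqref{eq:shift}, the divergence of a decreased cell grows by at most $2\eta|S(p_A)|\le4L$. That of an increased cell grows by at most $p_A\eta n=L$. So $z'$ is $841\Lambda$-plausible at the rates of $(p_A,N)$, which cover the replay.

The second term of the minimum is the smaller one only if $X_j(p_A)>3z_j/4$. Since $p_A\le1/2$, inequality \eqref{eq:d} then forces $z_j=O(L)$. Hence $u'$ is within $1+O(\eta L)$, entrywise, of $(1-\eta)u+\eta u^0$, where $u^0$ leaves the chosen side empty. Concavity, \eqref{eq:gain} and the second bound in \eqref{eq:lip} give
\[
\Phi(u')\ge\Phi(u)+\eta nG/2-O\big((1+\eta L)\log n\big).
\]
By the choice of $p_*$,
\[
\eta nG=LG/p_A\ge CL/p\ge C\log n,\qquad nG\ge\sqrt{CLn}=\Omega\big(\sqrt C\,L\log n\big).
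\]
The last step uses $L=O(\log n)$. For large $C$, it follows that $\Phi(u')>\Phi(u)+288K\Lambda/p$. By \eqref{eq:bad}, $b$ precedes $a^*$ in $z'$. This contradicts Lemma~\ref{lem:replay} and proves the claim.

Lemma~\ref{lem:cost} now bounds the running time by
\[
O\big(Q'+\min\{n,\ Q'/G+L/G^2\}+mT\log n\big).
\]
The count $Q'$ is a sum of $R$ terms, each having the same joint law with $G$ as $Q$ does. The minimum is subadditive in $Q'$, so taking expectations proves (b). \qed

\section{Regression}\label{app:reg}

Suppose the targets lie in $\{0,1/B,\dots,1\}$, with $2\le B\le n^{O(1)}$. Replace row $i$ by $B$ virtual copies, of which $By_i$ have label $1$ and the rest have label $0$. A side with mean target $\bar y$ then has Gini impurity
\[
2\bar y(1-\bar y)=2\,\mathrm{Var}(y)+2\,\overline{y(1-y)} .
\]
The virtual Gini objective is thus twice the mean-squared-error objective, plus a term that does not depend on the split. A virtual probe takes one real probe.

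Run CertSplit on the $nB$ virtual rows, but go directly to the phase $p=1$ once $nBp>n$. In that phase, read all targets and draw fresh priorities. Generate only the first $15n+1$ virtual rows of each class. By Lemma~\ref{lem:counts}(c), these suffice on $\good$ for all sizes below $n$; if they do not suffice, use exhaustive search. Their real rows can be located in $O(n)$ time by prefix sums and radix sort. Once a size reaches $n$, read that real column in full and treat its size as $nB$.

The proof of Lemma~\ref{lem:cost} shows that this phase makes $O(n+\sum_g\min\{n,N_g^*\}+mL)$ probes. It also shows that the phase is reached only if $n=O(W)$. The error probability is at most $2/(nB)\le1/n$. So the bound of Theorem~\ref{thm:upper} holds for mean squared error, with $\tau_b=O(\Delta_b^{-2})$ computed from the virtual data.

\section{Limitations}\label{app:lim}

\subsection{Theoretical limitations}

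Theorem~\ref{thm:opt} concerns a fixed number of classes, error probability $1/n$, and a tie-breaking order shared by all algorithms. Part (a) bounds probes only. The theorem also assumes conditional independence, and we now show that this assumption cannot simply be dropped. The rival below guesses part of the input and checks its guess, as in \cite[Claim 1.8]{nrtt}.

\begin{proof}[Proof of Proposition~\ref{prop:dep}]
Let $n$ be large, $\varepsilon=n^{-1/3}$ and $M=\lceil n^{1/3}\rceil$. Let the label and the last $\lceil4\log_2n\rceil$ features be independent fair bits, and call these features the \emph{key}. Under $P_\phi$, feature $f\le M$ equals $\phi_f(y,\text{key})$. Choose the values of $\phi$ independently, with $\phi_f(y,\text{key})=y$ with probability $\theta_f$. Take $\theta_1=3/4+\varepsilon$, and $\theta_f=3/4$ for $f>1$.

The keys are distinct with probability at least $1-n^{-2}$. Averaged over $\phi$, the dataset is therefore within total variation distance $n^{-2}$ of $P_0^n$, where under $P_0$ each feature $f\le M$ independently equals the label with probability $\theta_f$. Its population objective is $2\theta_f(1-\theta_f)$, so feature $1$ leads by at least $\varepsilon$. With probability $1-O(1/n)$, all empirical objectives are within $O(\sqrt{\log n/n})=o(\varepsilon)$ of their population values.

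Consider any correct algorithm under $P_0^n$. Give it the labels for free, and count only distinct probes. For $2\le f\le M$, raising $\theta_f$ to $3/4+2\varepsilon$ changes the probability that it returns feature $1$ from $1-o(1)$ to $o(1)$. Each probe of $f$ contributes $O(\varepsilon^2)$ to the relative entropy between the transcripts, and other probes contribute nothing. By Pinsker's inequality, $f$ receives $\Omega(\varepsilon^{-2})$ probes in expectation. The total is $\Omega(n)$, and the same holds on average over $\phi$.

A rival that knows $\phi$ reads the label and key of $C\varepsilon^{-2}\log n$ random rows. It estimates all objectives as if the columns followed $\phi$. It then checks all columns against $\phi$ on $C\varepsilon^{-1}\log n$ random rows. It returns feature $1$ if every check passes and that feature leads by $\varepsilon/2$ in the estimates. Otherwise it reads everything.

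Fix a small constant $c'$ and take $C$ large. On any dataset, a column that differs from $\phi$ on more than $c'\varepsilon n$ rows is detected with probability $1-n^{-2}$. If there is no such column, Hoeffding's inequality and the Lipschitz property of the Gini criterion make all estimates accurate to $\varepsilon/8$ with probability $1-n^{-2}$. So the rival is correct.

Averaged over $\phi$, the rival reads everything with probability $O(1/n)$. Its expected number of probes, plus $m\log n$, is thus $O(n^{2/3}\log^2n)$. Comparing the two averages gives a $\phi$ with the required ratio.
\end{proof}

\subsection{Practical limitations}

We have not optimized the constants and report no experiments. The exhaustive version is polynomial for fixed $K$, but it is useful only when probes cost far more than computation. The tangent version is the one to which our running-time bounds apply.

\end{document}
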